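\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\top}{\mathsf T}
\newcommand{\ctop}{\mathsf H}
\newcommand{\C}{\mathbb C}
\newcommand{\mS}{\mathbb S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\ci}{\mathfrak i}
\newcommand{\eps}{\varepsilon}
\newcommand{\dA}{\,\mathrm dA}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\sep}{sep}

\title{Nonsingular systems of generalized Sylvester equations:\\ dimension-free bounds for the inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study periodic systems of $r$ generalized Sylvester equations, the last of which may be a $\star$-Sylvester equation, with complex $n\times n$ coefficients of norm at most one. De Ter\'an, Iannazzo, Poloni and Robol proved that such a system is nonsingular exactly when a spectral condition holds. We strengthen this equivalence to two-sided inequalities for the smallest singular value $\sigma$ of the system, with constants and exponents independent of $n$. If $d$ is the distance from the coefficients to those that violate the condition, then $(cd)^{12r}\le\sigma\le6d$. For systems without $\star$ we find the optimal exponent, $\max\{3,2\lceil r/2\rceil\}$, and attain it up to a logarithmic factor. If $\delta$ is the least relative residual obtainable from a pair of trial eigenvectors, then $c\delta^4\le\sigma\le\delta$, uniformly in $r$ as well; for $\star=\top$ the lower bound is $c\delta^5/\log(4/\delta)$. Finally, $\sigma\ge\Delta^3/9$, where $\Delta$ is a pseudospectral separation of two pencils. This exponent is optimal even for $AX-XB=E$.
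\end{abstract}

\section{Introduction}

The \emph{generalized Sylvester} and \emph{generalized $\star$-Sylvester} equations
\[
AXB-CXD=E,\qquad AXB-CX^\star D=E,
\]
where $\star$ is the transpose $\top$ or the conjugate transpose $\ctop$, involve $n^2$ complex unknowns when all matrices are $n\times n$. Their unique solvability can nevertheless be read from pencils of order $n$ or $2n$ \cite{Chu,DI16}. De Ter\'an, Iannazzo, Poloni and Robol \cite{DIPR} extended this fact to systems of such equations. They reduced the problem to the \emph{periodic} systems
\begin{equation}\label{eq:sys}
A_kX_kB_k-C_kX_{k+1}D_k=E_k,\quad k=1,\dots,r,\qquad X_{r+1}:=X_1^s,\quad s\in\{1,\top,\ctop\},
\end{equation}
and proved that \eqref{eq:sys} is nonsingular if and only if certain formal products of its coefficients satisfy a spectral condition. Related criteria have been obtained for one equation with rectangular coefficients \cite{DIPR18} and for systems with conjugated unknowns \cite{DI25}. The latter paper also corrects the pencil form of the criterion for $s=1$.

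These criteria are qualitative. They do not say how large the solution can be when the spectral condition holds with some room to spare. The proof in \cite{DIPR} factors a determinant of order $n^2r$, and a bound taken directly from that determinant deteriorates exponentially with its order. We show that the spectral condition controls the norm of the inverse with no dependence on $n$ at all.

The closest quantitative work that we know concerns the single equation $AX-XB=E$. Varah \cite{Varah} compared its smallest singular value $\sep(A,B)$ with the size $\sep_\lambda(A,B)$ of the least perturbation that gives $A$ and $B$ a common eigenvalue; see also \cite{GO}. Up to a constant, the former is at most the latter. Rosenblum's contour formula \cite{Ros} gives a reverse inequality, which involves the length of a contour separating the spectra. The general problem of relating a condition number to a distance to ill-posedness is discussed by Demmel \cite{Demmel}. To our knowledge, the optimal dimension-free exponent has not been determined even for this equation.

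Our first contribution is a two-sided, dimension-free comparison between the smallest singular value of \eqref{eq:sys} and the distance to a violation of the spectral condition (Theorem~\ref{thm:d}). The exponent grows linearly with $r$. This growth is unavoidable, and for $s=1$ we find the optimal exponent for every $r$.

The second contribution removes the dependence on $r$ too. If the system is very ill conditioned, then it has an approximate null vector whose components have rank at most two (Theorem~\ref{thm:delta}). The case $s=\top$ needs a separate argument, because the spectral condition tolerates a simple eigenvalue $-1$, through which a separating contour would have to pass.

The third contribution is an explicit bound in terms of block pencils, with the optimal exponent $3$ (Theorem~\ref{thm:pencil}).

Several of our tools are classical. We use Rosenblum's formula with the contour replaced by a cutoff function, as in the Cauchy--Green functional calculus \cite{Dyn}. Rank-one test operators appear in \cite{DR}, and the exponential weights of Section~\ref{sec:pfdelta} are the device of Combes and Thomas \cite{CT}. The doubling of a system with $\star$ comes from \cite{DIPR}. The criterion of \cite{DIPR} is itself used in our proofs.

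We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\Lambda(\cdot)$ for the spectrum, and $\ci$ for the imaginary unit. The letter $c$ denotes positive absolute constants, and $c_r$ denotes positive constants depending only on $r$. The notations $x\lesssim y$ and $x\lesssim_r y$ mean $cx\le y$ and $c_rx\le y$.

Section~\ref{sec:app} describes some uses of the bounds. Section~\ref{sec:margins} recalls the spectral condition and introduces three margins for it, and Section~\ref{sec:main} states the results. Sections~\ref{sec:red} and~\ref{sec:comp} contain preliminary reductions. The bounds are proved in Section~\ref{sec:proofs} and the optimality claims in Section~\ref{sec:opt}. Section~\ref{sec:conc} lists what remains open.

\section{Applications}\label{sec:app}

Let $\mS X$ be the tuple of left-hand sides of \eqref{eq:sys}, and put
\[
\|X\|=\Bigl(\sum_k\|X_k\|_F^2\Bigr)^{1/2},\qquad
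\sigma=\min_{X\ne0}\frac{\|\mS X\|}{\|X\|}.
\]
If $\sigma>0$ and $\widetilde X$ approximates the solution $X$, then $\|\widetilde X-X\|\le\|\mS\widetilde X-E\|/\sigma$. The algorithm of \cite{DIPR} produces a small residual, so lower bounds for $\sigma$ turn its backward error analysis into a forward one. Similarly, the transformations that block diagonalize a product of block triangular matrices have off-diagonal blocks solving a system \eqref{eq:sys} \cite[\S2]{DIPR}. Their size is therefore bounded in terms of $1/\sigma$.

For the equation $AX-XB=E$, with $n\times n$ matrices of spectral norm at most one, let
\[
\sep_\lambda(A,B)=\min_{z\in\C}\max\{\sigma_{\min}(A-zI),\sigma_{\min}(B-zI)\}.
\]
The quantity $\Delta$ defined below is then at least $\sep_\lambda/3$, as one sees by treating $|z|\le2$ and $|z|\ge2$ separately. Thus Theorem~\ref{thm:pencil} gives $\sep(A,B)\ge\sep_\lambda(A,B)^3/243$. By Lemma~\ref{lem:example}, no smaller exponent works for all $n$.

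\section{Formal matrix products and spectral margins}\label{sec:margins}

Given $M_k,N_k\in\C^{n\times n}$, $k=1,\dots,\ell$, the periodic Schur decomposition \cite{BGV} provides unitary $Y_k,Z_k$, with $Z_{\ell+1}=Z_1$, such that all $Y_k^\ctop M_kZ_k$ and $Y_k^\ctop N_kZ_{k+1}$ are upper triangular. Let $\mu_i$ and $\nu_i$ be the products of the $i$th diagonal entries in the first and second family. The formal product $N_\ell^{-1}M_\ell\cdots N_1^{-1}M_1$ is \emph{regular} if no pair $(\mu_i,\nu_i)$ is $(0,0)$. Its eigenvalues are then $\mu_i/\nu_i\in\C\cup\{\infty\}$. Set
\begin{gather*}
\Pi_1=C_r^{-1}A_r\cdots C_1^{-1}A_1,\qquad \Pi_2=D_rB_r^{-1}\cdots D_1B_1^{-1},\\
\Pi=D_r^{-\star}B_r^\star\cdots D_1^{-\star}B_1^\star\,C_r^{-1}A_r\cdots C_1^{-1}A_1.
\end{gather*}
Regularity of $\Pi_2$ means that of $D_r^{-\top}B_r^\top\cdots D_1^{-\top}B_1^\top$, and the eigenvalues of these two products are reciprocal. We use the convention $1/0=\infty$.

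\begin{theorem}[{\cite[\S4]{DIPR}}]\label{thm:old}
System \eqref{eq:sys} is nonsingular if and only if the following \emph{spectral condition} holds.
\begin{itemize}
\item For $s=1$: $\Pi_1$ and $\Pi_2$ are regular and have no common eigenvalue.
\item For $s=\ctop$: $\Pi$ is regular, and its eigenvalues satisfy $\lambda_i\ne1/\overline{\lambda_j}$ for all $i,j$.
\item For $s=\top$: $\Pi$ is regular, and its eigenvalues, listed with multiplicity, satisfy $\lambda_i\ne1$ for all $i$ and $\lambda_i\ne1/\lambda_j$ for $i\ne j$.
\end{itemize}
\end{theorem}

When $s=\star$, the \emph{doubled system} $\widehat\mS$ is the system with $2r$ equations and $s=1$ obtained by appending the coefficients
\[
(A_{k+r},B_{k+r},C_{k+r},D_{k+r})=(B_k^\star,A_k^\star,D_k^\star,C_k^\star),\qquad k=1,\dots,r.
\]
A hat marks quantities that belong to it. We measure in three ways how safely the spectral condition holds.

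\paragraph{The distance $d$.} This is the least $\eps$ such that the spectral condition can be violated by changing each coefficient by at most $\eps$ in the spectral norm.

\paragraph{The eigenvector margin $\delta$.} Let $\delta_j$ be the minimum of $\|\mS X\|/\|X\|$ over nonzero tuples whose components have rank at most $j$. We put
\[
\delta=\delta_1\ \ (s=1),\qquad \delta=\widehat\delta_1\ \ (s=\ctop),\qquad \delta=\delta_2\ \ (s=\top).
\]
These are minimizations over $O(nr)$ variables. The proof of Lemma~\ref{lem:upper} explains the name: a violation of the spectral condition produces null tuples of these ranks from a pair of eigenvectors, or from their limits.

\paragraph{The pencil margin $\Delta$.} For $s=1$, define pencils of order $nr$ by their action on $x=(x_1,\dots,x_r)$, with $x_{r+1}=x_1$:
\[
(\cQ_1(\lambda)x)_k=\lambda C_kx_{k+1}-A_kx_k,\qquad
(\cQ_2(\lambda)x)_k=\lambda B_k^\top x_k-D_k^\top x_{k+1}.
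\]
Put
\[
g_i(\lambda)=\frac{\sigma_{\min}(\cQ_i(\lambda))}{1+|\lambda|},\qquad
\Delta=\inf_{\lambda\in\C}\max\{g_1(\lambda),g_2(\lambda)\}.
\]
For $s=\star$, put $\Delta=\widehat\Delta$. Here one pencil suffices, since $g_2(\lambda)=g_1(1/\lambda^\star)$. By the pencil forms of Theorem~\ref{thm:old} \cite{Chu,DIPR,DI25}, $\Delta>0$ is equivalent to the spectral condition if $s\ne\top$. If $s=\top$, it is equivalent to the spectral condition together with $-1\notin\Lambda(\Pi)$.

\section{Main results}\label{sec:main}

Unless otherwise stated, we assume from now on that
\begin{equation}\label{eq:norm}
\|A_k\|_2,\ \|B_k\|_2,\ \|C_k\|_2,\ \|D_k\|_2\le1,\qquad k=1,\dots,r.
\end{equation}
This can always be arranged by scaling, and it implies $d\le1$ and $\delta\le2$. The coefficients need not be invertible. A lower bound is read as $0$ when the margin in it vanishes.

Theorem~\ref{thm:old} says that $\sigma>0$ if and only if $d>0$. Our first result makes this quantitative.

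\begin{theorem}\label{thm:d}
Let $p_r=\max\{3,2\lceil r/2\rceil\}$, and assume \eqref{eq:norm}.
\begin{itemize}
\item[(a)] For all $n$, $r$ and $s$, we have $(cd)^{12r}\le\sigma\le6d$.
\item[(b)] If $s=1$, then $\sigma\ge c_r\,d^{p_r}/\log(2/d)$ for all $n$. For $r\le2$ the logarithm can be omitted.
\item[(c)] For each $r$, each $s$ and each $0<p<p_r$, no inequality $\sigma\ge c_rd^{p}$ holds for all systems and all $n$.
\end{itemize}
\end{theorem}

For the eigenvector margin, the exponents are absolute.

\begin{theorem}\label{thm:delta}
Assume \eqref{eq:norm}. For all $n$ and $r$ we have $\sigma\le\delta\le6d$, and
\[
\sigma\ge c\,\delta^3\Bigl(\delta+\frac1r\Bigr)\quad\text{if }s\in\{1,\ctop\},\qquad
\sigma\ge \frac{c\,\delta^4}{\log(4/\delta)}\Bigl(\delta+\frac1r\Bigr)\quad\text{if }s=\top.
\]
For $s\in\{1,\ctop\}$ and each fixed $r$, the exponent in the resulting bound $\sigma\ge c_r\delta^3$ cannot be lowered.
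\end{theorem}

The last result is one-sided, but it only involves singular values of matrices of order $nr$ or $2nr$ depending on one complex parameter.

\begin{theorem}\label{thm:pencil}
Assume \eqref{eq:norm}. For all $n$, $r$ and $s$, we have $\sigma\ge\Delta^3/9$. For each fixed $r$ and $s$, the exponent cannot be lowered, whatever positive constant replaces $1/9$.
\end{theorem}

\section{Reducing the problem to a Stein equation}\label{sec:red}

The quantities $\sigma,d,\delta,\Delta$ depend continuously on the coefficients. To prove the lower bounds for $\sigma$, we may therefore assume that the coefficients are invertible and that the margin in question is positive.

Let $\mS^{-1}_{kl}$ be the block of $\mS^{-1}$ that maps $E_l$ to $X_k$. Moving the first equation to the end, after applying $\star$ to it if $s=\star$, gives a system of the same form with the same margins. Hence it suffices to estimate the blocks with $l=r$.

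\subsection{Reduction to $s=1$ by doubling}

\begin{lemma}\label{lem:double}
If $s=\ctop$, then $\sigma=\widehat\sigma$ and $\widehat\delta_1\ge\delta_2$. If $s=\top$, then $\sigma\ge\widehat\sigma$ and $\widehat\delta_1\ge\delta_2-\pi/r$.
\end{lemma}

\begin{proof}
The map $(\tau W)_k=W_{k+r}^\star$, with indices modulo $2r$, is an orthogonal involution for the real inner product, and it commutes with $\widehat\mS$. On its fixed space, $\widehat\mS$ is a copy of $\mS$. Write $W_\pm=(W\pm\tau W)/2$. Then $\|W\|^2$ and $\|\widehat\mS W\|^2$ both split into the contributions of $W_+$ and $W_-$. If the components of $W$ have rank at most one, those of $W_\pm$ have rank at most two.

For $s=\ctop$, the tuple $\ci W_-$ is fixed by $\tau$. For $s=\top$, the tuple $(e^{\ci\pi k/r}(W_-)_k)_k$ is fixed by $\tau$, and these factors change the norm of the residual by at most $(\pi/r)\|W_-\|$. All four claims follow.
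\end{proof}

\subsection{Eliminating all equations but one}

Let $s\in\{1,\top\}$, and let the coefficients be invertible. For a matrix $Y$, define the tuple $\cX(Y)$ by
\[
C_rX_1^sD_r=Y,\qquad X_{k+1}=C_k^{-1}A_kX_kB_kD_k^{-1}\quad(k<r).
\]
Then $X_k=P_kY^sQ_k$, where $P_{k+1}=C_k^{-1}A_kP_k$ and $Q_{k+1}=Q_kB_kD_k^{-1}$. The initial pair $(P_1,Q_1)$ is $(C_r^{-1},D_r^{-1})$ for $s=1$, and $(D_r^{-\top},C_r^{-\top})$ for $s=\top$. With $P=A_rP_r$, $Q=Q_rB_r$ and $\theta Y=PY^sQ$, we have
\begin{equation}\label{eq:lift}
\mS\cX(Y)=(0,\dots,0,(\theta-1)Y),\qquad \|Y\|_F\le\|\cX(Y)\|,
\end{equation}
and every component of $\cX(Y)$ has the rank of $Y$.

Put $(F,G)=(P,Q)$ for $s=1$, and $(F,G)=(PQ^\top,P^\top Q)$ for $s=\top$. The Stein operator $\Phi Y=FYG-Y$ equals $\theta-1$ in the first case and $\theta^2-1$ in the second. For $s=1$, the matrices $F$ and $G^{-1}$ are similar to $\Pi_1$ and $\Pi_2$. For $s=\top$, both $F$ and $G$ are similar to $\Pi$. Define
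\[
U=U(z)=(I-F/z)^{-1},\qquad V=V(z)=(zG-I)^{-1}.
\]
Since $FU=z(U-I)$ and $VG=(V+I)/z$,
\begin{equation}\label{eq:res}
\Phi(UEV)=UE-EV-E.
\end{equation}
Thus $UEV$ has the rank of $E$, while its residual is only linear in the two resolvents. Our estimates rest on this fact.

\begin{lemma}\label{lem:int}
Let $\phi:\C\setminus\{0\}\to[0,1]$ be locally Lipschitz, equal to $1$ near $\Lambda(F)$ and to $0$ near $\Lambda(G^{-1})$. Then
\begin{equation}\label{eq:int}
\Phi^{-1}E=-\frac1\pi\int_\C\bar\partial\phi(z)\,U(z)EV(z)\,\frac{\dA(z)}z,
\end{equation}
where $\mathrm dA$ is area measure, provided that the integral converges absolutely.
\end{lemma}

\begin{proof}
The function $UEV/z=(zI-F)^{-1}E(zG-I)^{-1}$ is bounded near $0$ and is $O(|z|^{-2})$ at infinity. By Stokes' theorem, the right-hand side of \eqref{eq:int} is the sum $Y$ of its residues at $\Lambda(F)$. By \eqref{eq:res}, $\Phi Y$ is the sum of the residues of $(zI-F)^{-1}E-E(V+I)/z$ at these points, which is $E$. So $\Phi$ is onto, hence invertible.
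\end{proof}

In the coordinate $\xi=\log z$, the measure $|\bar\partial\phi|\dA(z)/|z|$ becomes $\frac12|\nabla_\xi\phi|\dA(\xi)$. We will use the function $\psi$ that equals $1$ on $[0,\frac13]$, equals $0$ on $[\frac23,\infty)$, and is linear in between.

\section{Comparing the margins}\label{sec:comp}

\begin{lemma}\label{lem:upper}
We have $\sigma\le\delta\le6d$.
\end{lemma}

\begin{proof}
The first inequality is immediate, using Lemma~\ref{lem:double} for $s=\ctop$. Changing each coefficient by at most $d\le1$ changes $\mS$ and $\widehat\mS$ by at most $4d+2d^2\le6d$. So it suffices to show that $\delta=0$ whenever the spectral condition fails. By Lemma~\ref{lem:double}, we may take $s\in\{1,\top\}$.

In periodic Schur form, a failure is an equality between two products of disjoint sets of diagonal entries. It reads $\mu_i=\nu_i$ or $\mu_i\mu_j=\nu_i\nu_j$ with $i\ne j$ for $s=\top$. For $s=1$ it has the second form, with the two indices referring to the two formal products. All zero diagonal entries can be replaced by arbitrarily small nonzero ones while keeping this equality. By continuity, we may assume that the coefficients are invertible.

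If $s=1$, take $x,y\ne0$ with $Fx=zx$ and $y^\top G=z^{-1}y^\top$. Then $\cX(xy^\top)$ is a null tuple. If $s=\top$, the substitution $Y=ZQ$ turns $\theta Y=Y$ into $FZ^\top=Z$. If $Fx=x$ with $x\ne0$, take $Z=xx^\top$. Otherwise $FK=KF_2$ for some $K\in\C^{n\times2}$ of rank two and some $F_2\ne I$ with $\det F_2=1$. With $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ we have $F_2\Omega F_2^\top=\Omega$, so $Z=K(I-F_2)\Omega K^\top$ is a nonzero solution of rank at most two.
\end{proof}

\begin{lemma}\label{lem:gap}
If all coefficients have spectral norm at most $2$, then $\delta_2\ge(d/4)^{4r}$.
\end{lemma}

\begin{proof}
Let $X$ attain $\delta_2$. List the two largest singular values of all its components, padded with zeros, as $t_1\ge\dots\ge t_{2r}\ge t_{2r+1}=0$, and scale so that $t_1=1$. Put $\eps=\|\mS X\|\le\sqrt{2r}\,\delta_2$. Since $(4/3)^{4r}\ge\sqrt{2r}$, it suffices to prove $\eps\ge(d/3)^{4r}$. We may assume $0<\eps<1$.

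Let $\gamma=\eps^{1/(2r)}$, and let $j$ be the first index with $t_{j+1}<\gamma t_j$. Then $t_j\ge\gamma^{2r-1}$, so $\eps\le\gamma t_j$. Remove from $X$ all singular values below $t_j$, and call the resulting nonzero tuple $X'$. Its residual in equation $k$ is $\mathbf A\mathbf Z\mathbf B$, where
\[
\mathbf A=\begin{bmatrix}A_k&C_k\end{bmatrix},\qquad
\mathbf Z=\begin{bmatrix}X'_k&0\\0&-X'_{k+1}\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}B_k\\D_k\end{bmatrix}.
\]
Its spectral norm is at most $\eps+8t_{j+1}\le\kappa^2t_j$, with $\kappa=3\sqrt\gamma$.

Project the columns of $\mathbf B$ orthogonally onto $(\ker\mathbf Z)^\perp$. Split the result by its singular value decomposition as $\mathbf B'+\mathbf B''$, where $\mathbf B'$ carries the singular values greater than $\kappa$. For $x\perp\ker\mathbf B'$, the vector $v=\mathbf Z\mathbf B'x=\mathbf Z\mathbf Bx$ satisfies $\|v\|_2\ge\kappa t_j\|x\|_2$ and $\|\mathbf Av\|_2\le\kappa^2t_j\|x\|_2$. Hence $\|\mathbf A\Theta\|_2\le\kappa$, where $\Theta$ is the orthogonal projector onto the range of $\mathbf Z\mathbf B'$. Moreover,
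\[
(\mathbf A-\mathbf A\Theta)\,\mathbf Z\,(\mathbf B-\mathbf B'')=0.
\]
Doing this for each equation makes $X'$ an exact null tuple. Thus $d\le\kappa$, which is the required inequality.
\end{proof}

The next lemma concerns $s=1$ and invertible coefficients. For $z\ne0$, let $\eps_1(z)$ be the infimum of the sizes of perturbations of the $A_k,C_k$ that leave them invertible and make $z$ an eigenvalue of $\Pi_1$. Size is measured as in the definition of $d$. Define $\eps_2(z)$ likewise from $B_k,D_k$ and $\Pi_2$. Then $\eps_i\le1$ and $\max\{\eps_1,\eps_2\}\ge d$.

\begin{lemma}\label{lem:cutoff}
Let $s=1$, let the coefficients be invertible, and let $0<\mu\le d$.
\begin{itemize}
\item[(a)] $\|U\|_2\le\|P_1U\|_2\le1/\eps_1(z)$ and $\|V\|_2\le\|VQ_1\|_2\le1/\eps_2(z)$.
\item[(b)] The function $\phi=\psi(\eps_1/\mu)$ satisfies the hypotheses of Lemma~\ref{lem:int}, and
\[
\frac1\pi\int|\bar\partial\phi|\,\frac{\dA(z)}{|z|}\le\frac{12}\mu.
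\]
On the support of $\phi$ we have $\eps_2\ge\mu$. On that of $\bar\partial\phi$ we also have $\eps_1\ge\mu/3$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(P_1U)^{-1}=C_r-FC_r/z$, and $FC_r$ does not involve $C_r$. So there is $\widetilde C_r$, at distance $1/\|P_1U\|_2$ from $C_r$, with $\widetilde C_rx=FC_rx/z\ne0$ for some $x$. An arbitrarily small further change that vanishes on $x$ makes $\widetilde C_r$ invertible. Hence $\eps_1(z)\le1/\|P_1U\|_2$. Also $U=C_rP_1U$. The argument for $V$ is the same, with $D_r$.

(b) Let invertible $\widetilde A_k,\widetilde C_k$ give the eigenvalue $z$. There are unit vectors $x_k$, with $x_{r+1}=x_1$, such that
\[
\widetilde A_kx_k=\lambda_k\widetilde C_kx_{k+1},\qquad\textstyle\prod_k\lambda_k=z.
\]
Put $\omega_k=|\lambda_k|^{-1}/\sum_j|\lambda_j|^{-1}$. By the inequality of the means, $\omega_k|\lambda_k|\le|z|^{1/r}/r$. Multiplying each $\widetilde A_k$ on the right by $I+(e^{t\omega_k}-1)x_kx_k^\ctop$ changes the eigenvalue to $ze^t$. It changes $\widetilde A_k$ by at most $|t|e^{|t|}\omega_k|\lambda_k|\,\|\widetilde C_k\|_2$. Taking the infimum gives
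\[
\eps_1(ze^t)\le\eps_1(z)+\tfrac2r|t|e^{|t|}|z|^{1/r}.
\]
Perturbing the $\widetilde C_k$ instead gives the same bound with $|z|^{-1/r}$. Thus $\eps_1$ is locally Lipschitz, and $|\nabla_\xi\eps_1|\le\frac2re^{-|\re\xi|/r}$. The integral in (b) is therefore at most $\frac1{2\pi}\cdot\frac3\mu\cdot\frac2r\cdot2\pi\cdot2r$. The remaining claims follow from $\max\{\eps_1,\eps_2\}\ge\mu$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We prove the inequalities here and the optimality statements in Section~\ref{sec:opt}. The upper bounds are Lemma~\ref{lem:upper}.

\subsection{The pencil bound}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
By Lemma~\ref{lem:double}, we may take $s=1$. Let $z=\lambda^r$. Solving the recurrences that define the pencils gives
\[
[\cQ_1(\lambda)^{-1}]_{kr}=\lambda^{-k}P_kU,\qquad
[\cQ_2(\lambda)^{-1}]_{kr}=\lambda^{k-1}(VQ_k)^\top.
\]
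Multiplying $\lambda$ by an $r$th root of unity changes each pencil by a unitary equivalence. Hence $\phi=\psi(g_1/\Delta)$ is a function of $z$, and Lemma~\ref{lem:int} applies to it. After vectorization, $\mS^{-1}_{kl}$ is given by the integral \eqref{eq:int} with $UEV$ replaced by
\[
\lambda\,[\cQ_2(\lambda)^{-1}]_{kl}\otimes[\cQ_1(\lambda)^{-1}]_{kl}.
\]
This holds for $l=r$, and for every $l$ by cyclic symmetry. Up to permutations, the matrix with these blocks is a submatrix of $\lambda\cQ_2^{-1}\otimes\cQ_1^{-1}$. Its norm is thus at most $|\lambda|/((1+|\lambda|)^2g_1g_2)$.

Since $g_1\le1$, we have $|\nabla g_1|\le2/(1+|\lambda|)$. Where $\nabla\phi\ne0$, we have $g_1\ge\Delta/3$ and $g_2\ge\Delta$. Passing from the $z$-plane to the whole $\lambda$-plane, we obtain
\[
\frac1\sigma\le\frac1{2\pi}\int_\C\frac{6}{\Delta(1+|\lambda|)}\cdot\frac{3}{\Delta^2(1+|\lambda|)^2}\dA(\lambda)=\frac9{\Delta^3}.\qedhere
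\]
\end{proof}

\subsection{The eigenvector bound for $s=1$ and $s=\ctop$}\label{sec:pfdelta}

\begin{proof}[Proof of Theorem~\ref{thm:delta} for $s\ne\top$]
By Lemma~\ref{lem:double}, we may take $s=1$. Let $E=xy^\top$ with unit vectors $x,y$, and let $X=\cX(UEV)$. By \eqref{eq:lift} and \eqref{eq:res}, $\mS X$ is supported on the last equation, and its norm is at most $\|U\|_2+\|V\|_2+1$.

Put $w_k=\exp(\delta\dist(k,r\mathbb Z)/4)$ and $wX=(w_kX_k)_k$. Then $w_r=1$, $|w_k/w_{k+1}-1|\le\delta/2$, and
\[
(\mS(wX))_k=w_k(\mS X)_k+(w_k-w_{k+1})C_kX_{k+1}D_k.
\]
The components of $wX$ have rank one, so $\delta\|wX\|\le\|\mS X\|+\frac\delta2\|wX\|$. Maximizing the $k$th component over $x$ and $y$ gives
\[
\|P_kU\|_2\,\|VQ_k\|_2\le\frac{2}{\delta w_k}\bigl(\|U\|_2+\|V\|_2+1\bigr).
\]
The left-hand side is the norm of $E\mapsto P_kUEVQ_k$ on all matrices. By Lemmas~\ref{lem:int} and~\ref{lem:cutoff} with $\mu=d$, and by cyclic symmetry,
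\[
\|\mS^{-1}_{kl}\|\le\frac{120}{d^2\delta}\exp\bigl(-\delta\dist(k-l,r\mathbb Z)/4\bigr).
\]
The row and column sums of these exponentials are at most $\min\{r,1+8/\delta\}$. The Schur test and $d\ge\delta/6$ finish the proof.
\end{proof}

\subsection{The eigenvector bound for $s=\top$}

The test tuples are now sums of two rank-one terms, which may cancel. We need the following observation.

\begin{lemma}\label{lem:two}
Let $\Psi(E)=K_1EK_2+K_3E^\top K_4$. If $\|\Psi(E)\|_F\le\|E\|_F$ for all $E$ of rank one, then $\|\Psi(E)\|_F\le3\|E\|_F$ for all $E$.
\end{lemma}

\begin{proof}
Take $E=xy^\top$, where $y$ is a unit vector with $\|y^\top K_2\|_2=\|K_2\|_2$. Project the columns of $\Psi(E)$ onto $(K_3y)^\perp$ and let $x$ vary. This shows that $\sigma_2(K_1)\|K_2\|_2\le1$, where $\sigma_2$ is the second largest singular value. The three analogous inequalities follow in the same way. So each of the two terms of $\Psi$ has norm at most $1$ on the orthogonal complement of one rank-one matrix. On the complement of both matrices, $\Psi$ has norm at most $2$. Their span consists of matrices of rank at most two, on which $\|\Psi(E)\|_F\le\sqrt2\|E\|_F$. Hence $\|\Psi\|\le\sqrt6$.
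\end{proof}

For $t\in\C$, let $\mS_t$ be the system obtained by multiplying every $A_k$ by $e^{t/r}$. This multiplies $\theta$, $F$ and $G$ by $e^t$. If $|t|\le rd/4$, then $|e^{t/r}-1|\le2|t|/r\le d/2$, so $d(\mS_t)\ge d/2$.

\begin{proposition}\label{prop:T}
Let $s=\top$, let the coefficients be invertible, and let $0<\eta\le\min\{1,rd/4\}$. If $\delta(\mS_t)\ge\delta_0>0$ for all $|t|\le\eta$, then
\[
\sigma\gtrsim\frac{\eta\,d\,\delta_0^2}{r^2\log(2/d)}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the two resolvents are not both large away from $-1$.}
Fix $|t|\le\eta$. In this step $\theta,F,G,U,V,\cX$ refer to $\mS_t$. Put
\[
\alpha=\|U\|_2,\qquad\beta=\|V\|_2,\qquad\varrho=(\alpha+\beta+1)/\delta_0.
\]
For $E$ of rank at most one, $(\theta+1)UEV$ has rank at most two. Since $(\theta-1)(\theta+1)=\Phi$, equations \eqref{eq:lift} and \eqref{eq:res} give
\begin{equation}\label{eq:sym}
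\|(\theta+1)UEV\|_F\le\|\cX((\theta+1)UEV)\|\le\varrho\|E\|_F.
\end{equation}

Let $F'=(F-I)^{-1}$ and $G'=(G-I)^{-1}$. Replacing $C_r$ by $(I+H)C_r$ replaces $F$ by $F(I+H)^{-1}$, which has the eigenvalue $1$ when $F-I-H$ is singular. As $d(\mS_t)\ge d/2$, it follows that $\|F'\|_2\le2/d$. Using $D_r$, we get $\|G'\|_2\le2/d$ in the same way.

From $F=PQ^\top$ and $G=P^\top Q$ we obtain $\theta(F'Y)=(\theta Y)G'$ and $\theta(YG')=F'(\theta Y)$. So the operator $JY=F'Y-YG'$ anticommutes with $\theta$, and
\[
2J=J(\theta+1)+(\theta+1)J.
\]
Choose a rank-one $E$ with $\|E\|_F=1$ such that $W=UEV$ has norm $\alpha\beta$. Note that $JW=U(F'E)V-U(EG')V$. Applying \eqref{eq:sym} to $E$, $F'E$ and $EG'$ gives $\|JW\|_F\le4\varrho/d$. On the other hand, $(z-1)F'U=zF'+U$ and $(z-1)VG'=G'-zV$. Hence
\[
(z-1)JW=(1+z)W+zF'EV-UEG'.
\]
Since $\alpha+\beta\le2\varrho$, we conclude that
\[
\alpha\beta\le\kappa(\alpha+\beta+1),\qquad\kappa=\frac{8}{d\delta_0}\,\frac{1+|z|}{|1+z|}\ge1.
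\]
Therefore $\min\{\alpha,\beta\}\le3\kappa$.

Now let $F_0,G_0$ be the matrices for $t=0$, and define
\[
a(p)=\|(I+e^{-p}F_0)^{-1}\|_2,\qquad b(q)=\|(I+e^{-q}G_0)^{-1}\|_2,
\]
with the value $\infty$ at poles. For $z=-e^\xi$ we have $\alpha=a(\xi-t)$ and $\beta=b(-\xi-t)$. Write $\langle\xi\rangle=\dist(\xi,2\pi\ci\mathbb Z)$. We have proved, by continuity also at the poles, that
\begin{equation}\label{eq:key}
\min\{a(p),b(q)\}\le K_0\Bigl(1+\frac1{\langle(p-q)/2\rangle}\Bigr)\qquad\text{whenever }|p+q|\le2\eta,
\end{equation}
where $1\le K_0\lesssim1/(d\delta_0)$.

\emph{Step 2: separation on a circle of parameters.}
Put $h=\eta/100$ and $K(\xi)=3K_0(1+1/\max\{\langle\xi\rangle,h\})$. Consider the closed, $2\pi\ci$-periodic sets
\[
\mathcal A_t=\{\xi:a(\xi-t)\ge K(\xi)\},\qquad
\mathcal B_t=\{\xi:b(-\xi-t)\ge K(\xi)\}.
\]
Call $t$, with $|t|\le\eta/2$, \emph{bad} if $|\xi-\xi'|<h$ for some $\xi\in\mathcal A_t$ and $\xi'\in\mathcal B_t$.

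Let $t$ be bad, and put $p=\xi-t$, $q=-\xi'-t$ and $m=(\xi+\xi')/2$. Then $|p+q|\le2\eta$ and $(p-q)/2=m$. If $\langle m\rangle\ge h$, both $K(\xi)$ and $K(\xi')$ are at least $2K_0(1+1/\langle m\rangle)$, contradicting \eqref{eq:key}. So, after translation by a period, $|\xi|,|\xi'|<2h$. Consequently $p$ and $q$ lie within $2h$ of $-t$, and both $a(p)$ and $b(q)$ exceed $K_0(1+1/h)$.

Let $t_1,t_2$ be bad, with associated points $p_i,q_i$. Then $|p_1+q_2|\le2\eta$ and $|p_1-q_2|/2<\pi$. So \eqref{eq:key} forces $|p_1-q_2|<2h$, and hence $|t_1-t_2|<6h<\eta/4$. It follows that one of the circles $|t|=\eta/4$ and $|t|=\eta/2$ contains no bad point. Fix $t$ on that circle.

\emph{Step 3: the cutoff.}
Suppose that one of the $A_k,B_k$ and one of the $C_k,D_k$ are singular. Then $\Pi$ is not regular or has both eigenvalues $0$ and $\infty$, so the spectral condition fails. Therefore all inverses in at least one of these two families have norm at most $1/d$. This gives
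\[
\|F_0\|_2,\|G_0\|_2\le d^{-2r}\qquad\text{or}\qquad\|F_0^{-1}\|_2,\|G_0^{-1}\|_2\le d^{-2r}.
\]
Let $R=2r\log(2/d)+1$. In the first case, $a(p),b(p)\le2$ for $\re p\ge R-1$. Thus $\mathcal A_t\subset\{\re\xi\le R\}$ and $\mathcal B_t\subset\{\re\xi\ge-R\}$, and we set $\mathcal A=\mathcal A_t\cup\{\re\xi\le-R-1\}$. In the second case the same holds with $\re\xi$ replaced by $-\re\xi$, and we define $\mathcal A$ accordingly.

In both cases $\dist(\mathcal A,\mathcal B_t)\ge h$. The function
\[
\phi=\max\{0,\,1-\dist(\xi,\mathcal A)/h\},
\]
viewed as a function of $z=-e^\xi$, satisfies the hypotheses of Lemma~\ref{lem:int} for $\mS_t$. Its gradient in $\xi$ is at most $1/h$. It vanishes for $|\re\xi|>R+1$, and almost everywhere on $\mathcal A_t\cup\mathcal B_t$. Outside this union, $\alpha,\beta\le K(\xi)$.

\emph{Step 4: conclusion.}
The solution of $\mS_tX=(0,\dots,0,E)$ is $\cX((\theta+1)\Phi^{-1}E)$. Each component of $E\mapsto\cX((\theta+1)UEV)$ has the form in Lemma~\ref{lem:two}. By \eqref{eq:sym}, its norm is at most $3\varrho$. Since $1/|\xi|$ is locally integrable, Lemma~\ref{lem:int} yields
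\[
\|(\mS_t^{-1})_{kr}\|\lesssim\frac1{h\delta_0}\int_{|\re\xi|\le R+1,\ |\operatorname{im}\xi|\le\pi}K(\xi)\dA(\xi)\lesssim\frac{r\log(2/d)}{\eta\,d\,\delta_0^2}.
\]
By Theorem~\ref{thm:old}, $\mS_t^{-1}$ exists for $|t|\le\eta$, and it is holomorphic in $t$. The maximum principle transfers the bound from the circle to $t=0$. The same bound holds for every block column, and summing the blocks costs a factor $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta} for $s=\top$]
If $r\delta\ge2\pi$, Lemma~\ref{lem:double} gives $\widehat\delta_1\ge\delta/2$. The case $s=1$ then yields $\sigma\ge\widehat\sigma\gtrsim\delta^4$, which is more than required.

If $r\delta<2\pi$, take $\eta=r\delta/24$. Then $\eta\le\min\{1,rd/4\}$, and $\delta(\mS_t)\ge\delta/2$ for $|t|\le\eta$. Proposition~\ref{prop:T} and $d\ge\delta/6$ give $\sigma\gtrsim\delta^4/(r\log(4/\delta))$. In this range $\delta+1/r\lesssim1/r$.
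\end{proof}

\subsection{The bounds in terms of the distance}

\begin{proof}[Proof of Theorem~\ref{thm:d}(a)]
For $s\ne\top$, Lemmas~\ref{lem:double} and~\ref{lem:gap} give $\delta\ge(d/4)^{4r}$, and Theorem~\ref{thm:delta} applies. For $s=\top$, take $\eta=d/4$. Lemma~\ref{lem:gap}, applied to $\mS_t$, allows $\delta_0=(d/8)^{4r}$ in Proposition~\ref{prop:T}. This gives $\sigma\ge(cd)^{8r+3}\ge(cd)^{12r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}(b)]
Reading the system backwards exchanges $(A_k,B_k)$ with $(C_k,D_k)$, and $X_k$ with $X_{r+1-k}$. So it suffices to bound $\mS^{-1}_{kr}$ for $k\le\lceil r/2\rceil$. Lemmas~\ref{lem:int} and~\ref{lem:cutoff} give
\begin{equation}\label{eq:first}
\|\mS^{-1}_{1r}\|\le36/\mu^3\qquad(0<\mu\le d).
\end{equation}
This settles $r\le2$.

Let $r\ge3$ and $\mu=d/4$. In the singular value decomposition of each coefficient, add $2\mu\zeta$ to every singular value that is at most $\mu$. For $|\zeta|\le1$, the new system satisfies \eqref{eq:norm}, and its distance is at least $2\mu$. For $|\zeta|=1$, all its coefficients have inverses of norm at most $1/\mu$. By the maximum principle in $\zeta$, it suffices to treat a system with these properties.

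Take $\phi$ from Lemma~\ref{lem:cutoff}. Perturbations of size less than $3\mu/4$ keep the norms of the coefficients below $2$, and those of their inverses below $4/\mu$. Hence $\phi$ is supported in the annulus $\bigl|\log|z|\bigr|\le r\log(8/\mu)$.

Put $H(u)=P_2(zI-F)^{-1}$, where $u=1/z$. Let $U^{(1)}$ be the matrix $U$ of the cyclically shifted system in which equation $1$ comes last. Then $A_1P_1U=U^{(1)}A_1P_1$, and the resolvent identity gives
\[
H(u)-H(u')=(u-u')\,\bigl[C_1^{-1}U^{(1)}(z)\bigr]\,A_1\,\bigl[P_1U(z')\bigr].
\]
Apply Lemma~\ref{lem:cutoff}(a) to both systems. It shows that $H$ has Lipschitz constant at most $9/\mu^2$, as a function of $u$, on the set where $\eps_1\ge\mu/3$.

A Lipschitz map from a subset of the plane to a Banach space extends to the whole plane, with its constant multiplied by at most an absolute factor \cite{JLS}. Let $\widetilde H$ be such an extension. We may replace $H$ by $\widetilde H$ in Lemma~\ref{lem:int} and integrate by parts, because $V$ is holomorphic near the support of $\phi$. This gives
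\[
\mS^{-1}_{2r}E=\frac1\pi\int\phi\;\bar\partial\bigl[\widetilde H(1/z)\bigr]\,E\,VQ_2\dA(z).
\]
Here $\|\bar\partial[\widetilde H(1/z)]\|_2\lesssim\mu^{-2}|z|^{-2}$ and $\|VQ_2\|_2=\|VQ_1B_1D_1^{-1}\|_2\le\mu^{-2}$. Therefore
\[
\|\mS^{-1}_{2r}\|\lesssim r\mu^{-4}\log(8/\mu).
\]
Each further step $X_{k+1}=C_k^{-1}A_kX_kB_kD_k^{-1}$ costs at most $\mu^{-2}$. Thus $\|\mS^{-1}_{kr}\|\lesssim r\mu^{-2k}\log(8/\mu)$ for $k\ge2$. Together with \eqref{eq:first}, this proves (b).
\end{proof}

\section{Optimality of the exponents}\label{sec:opt}

\subsection{The exponent $3$}

We place about $h^{-2}$ eigenvalues of two matrices on interlaced grids at distance $h$. Each pair of neighbouring eigenvalues will contribute about $h^{-1}$ to the same entry of the solution.

\begin{lemma}\label{lem:example}
For every large integer $m$, with $h=2^{-m}$, there are square matrices $M_1,M_2$ of the same order and of spectral norm at most $4$, and a matrix $Y\ne0$, such that
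\[
\sep_\lambda(M_1,M_2)\gtrsim h/m^4,\qquad \|M_1Y-YM_2\|_F\le h^3\|Y\|_F.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor1/(m^2h)\rfloor$ and $N=\ell^2$, so that $N$ is of order $1/(m^4h^2)$. Define
\[
\Gamma_1=\{mh(-p+\ci q):p,q=1,\dots,\ell\},\qquad\Gamma_2=\Gamma_1+\ci h.
\]
For any $z$, the $j$th nearest point of either grid is at distance $\gtrsim\sqrt j\,mh$ when $j\ge2$. So, omitting one nearest point,
\begin{equation}\label{eq:grid}
{\sum_{\gamma\in\Gamma_i}}'\,|\gamma-z|^{-2}\lesssim\frac{\log N}{m^2h^2}\lesssim\frac1{mh^2}.
\end{equation}
Let $J_m$ be the upper triangular nilpotent Jordan block of order $m$. Put $T_1=\frac12I-J_m$ and $T_2=-\frac12I-J_m$, and let
\[
K_i=\bigoplus_{\gamma\in\Gamma_i}\begin{bmatrix}\gamma&-h\\0&\gamma\end{bmatrix},\qquad
M_i=\begin{bmatrix}T_i&-e_mu^\top&0\\0&K_i&-ve_1^\top\\0&0&T_i\end{bmatrix},
\]
where $u=N^{-1/2}(1,0,1,0,\dots)^\top$ and $v=N^{-1/2}(0,1,0,1,\dots)^\top$. Also put
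\[
f_i(z)=u^\top(K_i-zI)^{-1}v=\frac hN\sum_{\gamma\in\Gamma_i}(\gamma-z)^{-2}.
\]

Suppose that $\re z\le2/m$ and $\dist(z,\Gamma_1)\ge h/2$. Then the resolvents of $T_1$ and $K_1$ have norm $\lesssim1/h$. By \eqref{eq:grid},
\[
\|(K_1-zI)^{-1}v\|_2,\ \|u^\top(K_1-zI)^{-1}\|_2\lesssim m^2,\qquad|f_1(z)|\lesssim m^4h.
\]
Block inversion gives $\|(M_1-zI)^{-1}\|_2\lesssim m^4/h$. The same bounds hold for $M_2$ when $\re z\ge-2/m$ and $\dist(z,\Gamma_2)\ge h/2$. The grids are at distance $h$, and their real parts lie in $[-1/m,-mh]$. So these two regions cover $\C$, which proves the first claim.

Let $n$ be the order of $M_i$, and let $Y$ solve $M_1Y-YM_2=e_ne_1^\top$. By Rosenblum's formula, $Y_{1n}$ is, up to sign, the sum of the residues at $\Gamma_1\cup\{\frac12\}$ of the product of the $(1,n)$ entries of the two resolvents. This product is
\[
g(z)=h^{-4}(1-4z^2)^{-2m}f_1(z)f_2(z).
\]
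The only pole in the right half-plane is $\frac12$. Integration along the imaginary axis, where $|f_i|\lesssim m^4h$, shows that its residue is $O(m^8h^{-2})$.

Fix $\gamma\in\Gamma_1$. On the circle $|z-\gamma|=h/2$ we have $(1-4z^2)^{-2m}=1+O(1/m)$. With \eqref{eq:grid}, this gives
\[
g(z)=\frac1{h^2N^2}\Bigl(\frac1{(z-\gamma)^2(z-\gamma-\ci h)^2}+O\Bigl(\frac1{mh^4}\Bigr)\Bigr).
\]
So the residue at $\gamma$ is $h^{-5}N^{-2}(2\ci+O(1/m))$, uniformly in $\gamma$. For large $m$, the sum of these $N$ residues has modulus at least $h^{-5}/N\ge m^4h^{-3}$. Hence $|Y_{1n}|\ge h^{-3}$.
\end{proof}

We now embed this example in \eqref{eq:sys}. Put $L_i=\frac12I+M_i/16$, so that $\|L_i\|_2\le\frac34$ and $\|L_i^{-1}\|_2\le4$. All coefficients not specified below are identities.
\begin{itemize}
\item For $s=1$, take $A_r=L_1$, $D_r=L_2$, and the test tuple $X_k=Y$.
\item For $s=\star$, take $A_r=L_1\oplus I$, $C_r=I\oplus L_2^\star$, and $X_k=\left[\begin{smallmatrix}0&Y\\(YL_2)^\star&0\end{smallmatrix}\right]$.
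\end{itemize}
In both cases the only nonzero residual block is $L_1Y-YL_2$, so $\sigma\le h^3$.

To bound the margins, we work with the system itself if $s=1$, and with its double otherwise. Its products $(\Pi_1,\Pi_2)$ are $(L_1,L_2)$ in the first case and $(L_1\oplus L_2^{-\star},\,L_1^{-\star}\oplus L_2)$ in the second. In both cases $\sep_\lambda(\Pi_1,\Pi_2)\gtrsim h/m^4$. For the second pair, use Lemma~\ref{lem:example} at $z$ when $|z|\le1$ and at $1/z^\star$ when $|z|\ge1$. In each of these regions the other two diagonal blocks have bounded resolvents.

All coefficients and their inverses are uniformly bounded. Consider a unit tuple of rank-one matrices with residual $\eps\le c_r$. Propagating it around the period gives unit vectors $x,y$ with $\|\Pi_1xy^\ctop-xy^\ctop\Pi_2\|_F\lesssim_r\eps$. Taking $z=y^\ctop\Pi_2y$ shows that $\sep_\lambda(\Pi_1,\Pi_2)\lesssim_r\eps$. The rank-one margin is therefore $\gtrsim_rh/m^4$.

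By Lemma~\ref{lem:upper}, the same lower bound holds for $d$, since $d\ge\widehat d$ when $s=\star$. It also holds for $\Delta$. Indeed, suppose $g_1(\lambda),g_2(\lambda)\le\eps\le c_r$, and let $(x_k)$ and $(y_k)$ be unit singular vectors of the two pencils for their least singular values. The recurrences force $|\lambda|$ and all $\|x_k\|_2,\|y_k\|_2$ to be bounded above and below in terms of $r$. So the tuple $(x_ky_k^\top)_k$ has relative residual $\lesssim_r\eps$.

Letting $m\to\infty$ excludes every exponent smaller than $3$ in Theorems~\ref{thm:d} and~\ref{thm:pencil}, and in Theorem~\ref{thm:delta} for $s\ne\top$.

\subsection{The exponent $2\lceil r/2\rceil$}

Let $n=1$, $\ell=\lceil r/2\rceil$ and $0<\eps<1$. Set
\[
A_k=B_k=\begin{cases}\eps,&k\le\ell,\\1,&k>\ell,\end{cases}\qquad
C_k=D_k=\begin{cases}1/2,&k\le r-\ell,\\\eps/2,&k>r-\ell.\end{cases}
\]
Then $\prod_kA_kB_k=4^r\prod_kC_kD_k$. For every $s$, a violation of the spectral condition requires these two products to have equal moduli. Perturbations of size $\eps/8$ cannot achieve this, so $d\ge\eps/8$.

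Take $X_1=X_{r+1}=1$, and solve all homogeneous equations except the $\ell$th. Then $|X_\ell|\lesssim_r\eps^{2(\ell-1)}$ and $|X_{\ell+1}|\lesssim_r\eps^{2(r-\ell)}$. For either parity of $r$, both terms in equation $\ell$ are $\lesssim_r\eps^{2\ell}$. Thus $\sigma\lesssim_r\eps^{2\ell}$, which completes the proof of Theorem~\ref{thm:d}(c).

\section{Conclusions and future work}\label{sec:conc}

For periodic systems with normalized square coefficients, the spectral condition of \cite{DIPR} determines the smallest singular value up to powers that do not depend on the order of the matrices. The exponents we obtain are optimal for the pencil margin, for the distance when $s=1$, and for the eigenvector margin when $s\ne\top$ and $r$ is fixed.

We have not determined the best exponent of $d$ for $s=\star$, which lies between $p_r$ and $12r$. Nor have we determined the best exponent of $\delta$ for $s=\top$, or the best one that is uniform in $r$. We also do not know whether the logarithmic factors are necessary. Quantitative criteria for nonperiodic systems and for rectangular coefficients are left for future work.

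\end{document}
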